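\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rs}{\mathcal{R}^{\star}}
\newcommand{\FR}{\mathcal{F}_{\mathcal{R}}}
\newcommand{\RN}{\mathcal{R}_{\mathbb{N}}^{\cong}}
\newcommand{\Rn}{\mathbf{R}_n}
\newcommand{\fin}{\mathrm{Fin}_{\alpha}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Relational exchangeability via empirical frequencies}
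\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crane and Dempsey showed that every relationally exchangeable structure is a mixture of structures built from independent, identically distributed relations. We give a short direct proof. Once the elements that occur in only one relation are marked, a transposition shows that the relations are tight, and any limit law of their empirical distribution is then a mixing measure. The proof uses neither auxiliary random labels nor de Finetti's theorem.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Suppose that animals are observed one after another, and let $X_i\in\Nb=\{1,2,\ldots\}$ name the species of the $i$th. The names may have been assigned in any way. We assume only that the partition of the animals into species is exchangeable. By Kingman's theorem \cite{Kingman}, such a partition can be generated by choosing a random distribution $f$ on $\{0,1,2,\ldots\}$, sampling independently from $f$, and reading each $0$ as a new species.

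The obvious candidate for $f$ is a limit of the empirical distributions of the names. This fails, because mass can escape to infinity. So put $X_i^\star=0$ if animal $i$ is the only one of its species in the whole infinite sequence, and $X_i^\star=X_i$ otherwise. If animal $1$ has a relative at all, it has one at a finite index. Hence $X_1^\star\in\{0,X_2,\ldots,X_m\}$ with probability close to $1$ when $m$ is large. Exchanging animals $1$ and $i$ shows that
\[X_i^\star\in\{0,X_2,\ldots,X_m\}\]
has the same probability for every $i>m$. Now no mass escapes, and the obvious candidate works.

For a second example, let $X_i$ be the ordered pair of people taking part in the $i$th call in a telephone log. A person who takes part in no other call is a \emph{blip}. By the same exchange, each party to call $i$ is very likely either a blip or a party to one of the calls $2,\ldots,m$. The reasoning applies equally to the authors of an article or to the nodes on a path, since it uses only that each observation has finitely many participants.

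These are among the examples for which Crane and Dempsey \cite{CD} introduced \emph{relationally exchangeable structures}. The proof of their representation theorem \cite[Theorem 2.6]{CD} follows the method that Aldous \cite[Section 11]{Aldous} used for partitions. One attaches independent uniform labels to the elements, applies de Finetti's theorem on an uncountable space of labeled structures, and removes the labels again by analyzing the atoms of the directing measure. Campbell, Cai and Broderick \cite{CCB} treat trait allocations in this way. The shortest version we know is Janson's, for edge exchangeable hypergraphs \cite[Remark 4.4 and the discussion after it]{Janson}.

Below we prove the full theorem from the observation above, which becomes Proposition \ref{prop:tight}. The rest is the classical comparison of sampling with and without replacement, as used for sequences by Diaconis and Freedman \cite{DF}. The theorem, the term blip and the coding of blips by non-positive integers are Crane and Dempsey's. Limits of empirical frequencies are also familiar for partitions, in ranked order \cite{Kingman} and in order of appearance \cite{Pitman}. Our contribution is to mark the blips \emph{before} passing to the limit, and to show that this alone gives tightness, however the other elements are named. The result is stated as Theorem \ref{thm:general}.

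\section{Relational Exchangeability}\label{section:main}

Apart from basic measure theory and K\"onig's lemma, the proof relies on one standard fact: every sequence of random elements of a compact metric space has a subsequence that converges in law \cite[Theorem 5.1]{Billingsley}. We first recall the setting of \cite{CD}, writing $[n]=\{1,\ldots,n\}$.

\subsection{Relational structures}

A \emph{signature} is a map $\alpha:\Nb\to\Nb\cup\{0\}$ that stays at $0$ once it takes that value. An \emph{$\alpha$-structure} $\Ac$ consists of a set $\dom\Ac$, whose members are the \emph{elements} of $\Ac$, and relations $R_j^{\Ac}\subseteq(\dom\Ac)^{\alpha(j)}$ for $j\geq1$, with $R_j^{\Ac}=\emptyset$ if $\alpha(j)=0$. An injection $\rho$ defined on $\dom\Ac$ renames the elements and produces an isomorphic structure $\rho\Ac$. Let $\fin$ be the set of $\alpha$-structures whose domain is a finite subset of $\Zb$ and for which $\sum_j|R_j^{\Ac}|<\infty$. This set is countable, and we fix an enumeration of it.

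For two sequences in $\fin$ of the same finite or infinite length, write $\xbf\cong\ybf$ if a single bijection $\rho:\bigcup_i\dom x_i\to\bigcup_i\dom y_i$ satisfies $\rho x_i=y_i$ for all $i$. The class $\xbf_{\cong}$ of $\xbf$ is a \emph{relationally labeled structure}. Let $\Cc_n$ be the countable set of classes of length $n$, let $\Cc_\infty$ be the set of classes of infinite length, and let $\Rn:\Cc_\infty\to\Cc_n$ be restriction to the first $n$ entries. We give $\Cc_\infty$ the topology and the $\sigma$-field generated by the maps $\Rn$. A law on $\Cc_\infty$ is then determined by the probabilities of the events $\{\Rn=c\}$, for $n\geq1$ and $c\in\Cc_n$.

Fix a set $\Rc=\{\Rc_1,\Rc_2,\ldots\}\subseteq\fin$ of structures with positive elements. We write $\RN\subseteq\Cc_\infty$ for the set of classes of $\Rc$-valued sequences. A permutation $\sigma$ of $\Nb$ acts on sequences by $\xbf^\sigma=(x_{\sigma(i)})_{i\geq1}$, and hence on classes.

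\begin{defn}[\cite{CD}]
A random element $\Xbf_{\cong}$ of $\RN$ is \emph{relationally exchangeable} if its law is invariant under every permutation of $\Nb$.
\end{defn}

As in \cite{CD}, we work with a representative $\Xbf=(X_1,X_2,\ldots)$ of $\Xbf_{\cong}$ that has positive elements. Any measurable choice will do, and here is one. Given $c\in\Cc_\infty$, let $x_n$ be the first structure with positive elements such that $(x_1,\ldots,x_n)\in\Rn c$. There is such a structure, since new elements can be given unused names, and it depends only on $\Rn c$. For $\ybf\in c$, the renamings that carry $(x_1,\ldots,x_n)$ to $(y_1,\ldots,y_n)$ form a finite nonempty set for each $n$, so K\"onig's lemma gives $\xbf\cong\ybf$.

In terms of the representative, relational exchangeability says that
\begin{equation}\label{eq:symmetry}
\Pb(\Xbf^\sigma\in E)=\Pb(\Xbf\in E)
\end{equation}
for every permutation $\sigma$ and every measurable set $E$ of sequences that is invariant under renaming the elements.

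\subsection{Representation theorem}

Let $\Rs$ be the set of structures in $\fin$ that are isomorphic to a member of $\Rc$ and whose non-positive elements are $0,-1,\ldots,1-k$ for some $k\geq0$. The \emph{$\Rc$-simplex} $\FR$ is the set of probability vectors $f=(f_{\Bc})_{\Bc\in\Rs}$. It carries the $\sigma$-field generated by the coordinates, which is also the Borel $\sigma$-field of the $\ell^1$ metric.

Non-positive elements stand for elements that occur nowhere else. Given a finite or infinite sequence $(\Bc_1,\Bc_2,\ldots)$ in $\Rs$, where $\Bc_i$ has $k_i$ non-positive elements, form $(\Bc_1,\Bc_2,\ldots)^\dagger$ by subtracting $k_1+\cdots+k_{i-1}$ from each non-positive element of $\Bc_i$. Afterwards no two entries share a non-positive element. For $f\in\FR$, let $\varepsilon_f$ be the law of the class of $(Y_1,Y_2,\ldots)^\dagger$, where the $Y_i$ are independent with distribution $f$. Explicitly, for $c\in\Cc_n$,
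\begin{equation}\label{eq:pc}
\varepsilon_f(\Rn=c)=p_c(f):=\sum_{(\Bc_1,\ldots,\Bc_n)^\dagger\in c}f_{\Bc_1}\cdots f_{\Bc_n}.
\end{equation}
In particular, $\varepsilon_f$ depends measurably on $f$.

Call an element of $X_i$ a \emph{blip} if it belongs to no $X_j$ with $j\neq i$. Define $X_i^\star\in\Rs$ by renaming the blips of $X_i$ as $0,-1,\ldots$ and leaving its other elements alone. If several structures can result, take the first in the enumeration. Each $X_i^\star$ is a measurable function of $\Xbf$, and
\begin{equation}\label{eq:decode}
(X_{i_1}^\star,\ldots,X_{i_n}^\star)^\dagger\cong(X_{i_1},\ldots,X_{i_n})\quad\text{for distinct }i_1,\ldots,i_n.
\end{equation}
Indeed, the left side comes from the right side by giving the blips distinct non-positive names.

\begin{prop}\label{prop:tight}
Let $\Xbf_{\cong}$ be relationally exchangeable. For every $\eta>0$ there is a finite set $S\subseteq\Rs$ such that $\Pb(X_i^\star\in S)\geq1-3\eta$ for all large $i$.
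\end{prop}

\begin{proof}
Let $G_{i,m}$ be the event that every element of $X_i$ is a blip or belongs to one of $X_2,\ldots,X_m$. Since $X_1$ has finitely many elements, $G_{1,m}$ increases to the sure event as $m\to\infty$. Fix $m\geq2$ with $\Pb(G_{1,m})\geq1-\eta$. Applying \eqref{eq:symmetry} to the transposition of $1$ and $i$ gives $\Pb(G_{i,m})\geq1-\eta$ for all $i>m$.

Now take $d$ so large that each of the events
\begin{gather*}
\{\text{no element of }X_2,\ldots,X_m\text{ exceeds }d\},\\
\{X_i\text{ is isomorphic to }\Rc_j\text{ for some }j\leq d\}
\end{gather*}
has probability at least $1-\eta$. By \eqref{eq:symmetry}, one $d$ serves for all $i$. On the intersection of these two events with $G_{i,m}$, the structure $X_i^\star$ is a copy of some $\Rc_j$, $j\leq d$, with no element above $d$. Only finitely many members of $\Rs$ fit this description, and we let $S$ consist of them.
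\end{proof}

\begin{example}\label{ex:calls}
Suppose that a telephone log begins $(1,2),(3,1),(4,5),(1,3)$ and that persons $2$, $4$ and $5$ never appear again. If $(0,-1)$ precedes $(-1,0)$ in the enumeration, the marked log begins $(1,0),(3,1),(0,-1),(1,3)$. Applying $\dagger$ gives $(1,0),(3,1),(-1,-2),(1,3)$, which is the original log under other names.

The marked sequence need not be exchangeable. For instance, sample independently from two equally likely species and name them in order of appearance. Then $X_1^\star$ is always species $1$, while $X_2^\star$ is species $1$ with probability $1/2$. The proof below needs only \eqref{eq:decode} and tightness from the marked sequence.
\end{example}

\begin{thm}[Crane and Dempsey \cite{CD}]\label{thm:general}
For any signature $\alpha$, any $\Rc\subseteq\fin$ as above and any relationally exchangeable $\Xbf_{\cong}$ in $\RN$, there is a probability measure $\phi$ on $\FR$ such that the law of $\Xbf_{\cong}$ is
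\begin{equation}\label{eq:mixture}
\varepsilon_\phi(\cdot)=\int_{\FR}\varepsilon_f(\cdot)\,\phi(df).
\end{equation}
\end{thm}

\begin{proof}
Consider the empirical distributions
\[F^N_{\Bc}=\frac1N\,\#\{i\in[N]: X_i^\star=\Bc\},\qquad \Bc\in\Rs.\]
They lie in $K=\{f\in[0,1]^{\Rs}:\sum_{\Bc}f_{\Bc}\leq1\}$, which is compact and metrizable in the product topology. So $F^N$ converges in law to some random $F\in K$ along a subsequence, and all limits below are taken along it. For $\eta$ and $S$ as in Proposition \ref{prop:tight},
\[\Eb\sum_{\Bc\in S}F_{\Bc}=\lim\frac1N\sum_{i=1}^N\Pb(X_i^\star\in S)\geq1-3\eta.\]
As $\eta$ is arbitrary, $F\in\FR$ almost surely. Let $\phi$ be the law of $F$.

Fix $c\in\Cc_n$. Substituting $F^N$ in \eqref{eq:pc} gives
\[p_c(F^N)=\frac1{N^n}\,\#\{(i_1,\ldots,i_n)\in[N]^n:(X_{i_1}^\star,\ldots,X_{i_n}^\star)^\dagger\in c\}.\]
By \eqref{eq:decode} and \eqref{eq:symmetry}, each tuple of distinct indices is counted with probability $\Pb(\Rn\Xbf_{\cong}=c)$. The other tuples make up a fraction at most $\binom n2/N$ of $[N]^n$. Hence $\Eb\,p_c(F^N)\to\Pb(\Rn\Xbf_{\cong}=c)$.

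Every finite partial sum $q$ of the series \eqref{eq:pc} is continuous on $K$ and at most $p_c$, so $\Eb\,q(F)=\lim\Eb\,q(F^N)\leq\Pb(\Rn\Xbf_{\cong}=c)$. By monotone convergence,
\[\varepsilon_\phi(\Rn=c)=\Eb\,p_c(F)\leq\Pb(\Rn\Xbf_{\cong}=c).\]
Both sides sum to $1$ over $c\in\Cc_n$, so equality holds for every $c$. Since $n$ is arbitrary, $\Xbf_{\cong}$ has law $\varepsilon_\phi$.
\end{proof}

The next two remarks relate this result to the details of \cite{CD}. The proof does not use them.

\begin{rmk}[A canonical mixing measure]
The subsequence can be dispensed with. We have $X_i^\star=X_j^\star$ exactly when some isomorphism from $X_i$ to $X_j$ sends blips to blips and fixes all other elements. This condition is invariant under renaming. By \eqref{eq:symmetry}, for each $i$ the indicators $\mathbf{1}\{X_j^\star=X_i^\star\}$, $j\neq i$, are therefore exchangeable, and their averages converge almost surely by the strong law for exchangeable sequences \cite{Aldous}. So, almost surely, $F^N_{\Bc}$ converges for every $\Bc$ that occurs among the $X_i^\star$, while the other coordinates vanish. Thus $\phi$ is the law of the limiting frequencies of the marked relations.

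With the representative constructed above, this $\phi$ depends only on the law of $\Xbf_{\cong}$ and the fixed enumeration. The canonical measure in \cite{CD} instead names the positive elements $a$ in decreasing order of their propensity $\sum_{\Bc:\,a\in\dom\Bc}f_{\Bc}$. Such a ranking can be imposed afterwards, since the propensities tend to $0$ as $a\to\infty$ and renaming positive elements does not change $\varepsilon_f$.
\end{rmk}

\begin{rmk}[Conventions]
In \cite{CD}, renamings are bijections of $\Zb$. For sequences with positive elements this gives the same equivalence as ours, because infinitely many integers are unused. Our form also covers sequences produced by $\dagger$, which may use every integer. The set $\Rs$ is introduced there through $[0,1]$-valued labels, and ours is the set obtained when those labels are distinct.

If $\Rc$ is closed under renaming within $\Nb$, as in the examples of \cite{CD}, then every $\varepsilon_f$ is carried by $\RN$. For arbitrary $\Rc$, Theorem \ref{thm:general} forces this for $\phi$-almost every $f$. Indeed, $\RN$ is a continuous image of $\Rc^{\Nb}$ in the Polish space $\Cc_\infty$, so it is universally measurable \cite[Theorem 21.10]{Kechris}, and it has full $\varepsilon_\phi$-measure.
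\end{rmk}

\subsection{Special cases}

Take one unary relation and let $\Rc$ consist of the singletons $\{a\}$, $a\geq1$. Then $\Rs=\{\{0\},\{1\},\ldots\}$, and $\varepsilon_f$ is the paintbox of Section \ref{section:introduction}. Sorting $f_{\{1\}},f_{\{2\}},\ldots$ into decreasing order gives Kingman's representation in its usual form.

Take one binary relation and let $\Rc$ consist of the single pairs $(a,b)$ with $a\neq b$. This gives the representation of edge exchangeable directed graphs \cite{CDedge}. The coordinates of $f$ at $(a,0)$ and $(0,a)$ produce pendant edges at vertex $a$, and those at $(0,-1)$ and $(-1,0)$ produce isolated edges. Undirected graphs, hypergraphs and paths correspond to other choices of $\Rc$. No bound or moment condition on the size of a relation is needed.

Finally, let $\alpha(j)=1$ for all $j$, and let $\Rc_j$ be the structure on $\{1\}$ whose only nonempty relation is the $j$th. A member of $\RN$ is then just a sequence of letters $j\in\Nb$, and under $\varepsilon_f$ these letters are independent and identically distributed. So de Finetti's theorem for countable alphabets is a consequence of the proof.

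\section{Concluding}

By the last special case, any proof of Theorem \ref{thm:general} also establishes de Finetti's theorem for countable alphabets. The argument above is the sampling proof of that special case, together with the identity \eqref{eq:decode} and Proposition \ref{prop:tight}.

The route through uniform labels \cite{CCB,CD,Janson} also starts from a representative. It then quotes de Finetti's theorem for general Borel spaces, and around that theorem it needs four further steps:
\begin{itemize}
\item[(i)] making the $[0,1]$-labeled structures into a Borel space;
\item[(ii)] checking that the randomly labeled sequence is exchangeable;
\item[(iii)] showing that labels of zero propensity almost surely never recur;
\item[(iv)] enumerating the remaining labels measurably in the directing measure, and transferring that measure to $\FR$.
\end{itemize}
Neither that theorem nor any of these steps is used here, and the relations stay in a countable set throughout. In particular, the fact that each element occurs either once or with positive limiting frequency is no longer an ingredient of the proof. It follows from \eqref{eq:mixture} by the law of large numbers.

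\end{document}
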